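# THE EXPONENTIAL WALL FOR CONVEX NEURAL NETWORK DENSITY FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Density-functional theory trades the $N$-electron wavefunction for a function of three variables, at the price of an unknown convex functional. After Moreau–Yosida regularization, this functional can be approximated on compact sets by convex neural networks. We determine how large such approximations must be, up to constants in the exponents. On densities that vary on lengths down to $1/\Lambda$, the smallest semidefinite program approximating the regularized Lieb functional has size $\Lambda^{\Theta(N)}$. Hence full configuration interaction is essentially optimal in a class that contains input-convex networks of any depth and reduced-density-matrix relaxations. Input-convex ReLU networks need size $\exp(\Lambda^{\Theta(1)})$ already for two electrons. A stretched exponential lower bound persists for dilute, slowly varying densities. The results concern the Coulomb interaction in three dimensions and use no complexity-theoretic hypothesis.

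## 1. Introduction

An $N$-electron wavefunction resolved by $p$ parameters per coordinate takes about $p^{3N}$ numbers to specify. Kohn called this the *exponential wall*, and presented density-functional theory (DFT) as a way around it [12]. In Lieb's formulation [19], every ground-state energy is obtained by minimizing one convex functional of the density plus a linear term.

Csirik, Laestadius and Oster [5] recently proposed a convergent scheme for approximating this functional. They apply the Moreau–Yosida regularization of [14] and approximate the result on a compact set by a convex neural network. They note that the complexity of the network depends on the set and on the tolerance [5, Remark 6]. This dependence decides whether the scheme gets around the wall.

We show that it does not, and that the same holds for every approximation whose convexity comes from a semidefinite representation. The smallest such representation has size $\Lambda^{\Theta(N)}$, where $1/\Lambda$ is the resolution. Regularization does not help, even when its parameter is of order one.

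Earlier hardness results are conditional. Schuch and Verstraete [21] showed that efficient evaluation of the universal functional would solve all problems in the class QMA, by a reduction that uses local magnetic fields. O'Gorman et al. [20] proved QMA-hardness of electronic structure in a prescribed basis. Unconditional bounds are available in the theory of extended formulations [22, 7, 3, 15], with recent advances in [13]. They have been applied to separable quantum states [6], and Hertrich and Loho [9] used them to bound the size of input-convex networks for combinatorial problems.

We take two matrix rank bounds from that theory [3, 15]. Our task is to find these matrices inside the Lieb functional, where the kinetic energy and the interaction are fixed and only a scalar potential can be chosen. To obtain the right exponent, this must be done without wasting electrons. To our knowledge, no unconditional size bound of this kind was known for a universal density functional.

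**Outline.** Section 2 defines the functionals and the measures of size. Section 3 states the sharp bound for semidefinite representations, the sharp bound for convex ReLU networks, and a bound for dilute densities. Section 4 gives the proofs, which rest on two embeddings of lattice fermions into the continuum Coulomb problem.

## 2. Preliminary notions

Throughout, $c$ and $C$ are positive absolute constants whose values may change, and $[n]=\{1,\dots,n\}$.

### 2.1. Universal functionals and their regularization

As in [5], the electrons are spinless and
$$H_N^v=\sum_{j=1}^N\big(-\Delta_{x_j}+v(x_j)\big)+W,\qquad W=\sum_{j<k}\frac1{|x_j-x_k|}.$$
We write $H^v=\bigoplus_{n\ge0}H_n^v$ for the operator on Fock space. Densities belong to $X=L^1(\mathbb R^3)\cap L^3(\mathbb R^3)$, with $\|\rho\|=\max\{\|\rho\|_1,\|\rho\|_3\}$. The dual norm satisfies $\|v\|_*\le\min\{\|v\|_\infty,\|v\|_{3/2}\}$.

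The Lieb functional $F_{\rm L}(\rho)$ is the infimum of $\operatorname{Tr}H_N^0\Gamma$ over mixed $N$-electron states with density $\rho$. The grand-canonical functional $F_{\rm GC}\le F_{\rm L}$ is the corresponding infimum over states on Fock space [18]. For either functional we put $F^0=F$ and
$$F^\varepsilon(\rho)=\inf_{\rho'\in X}\Big[F(\rho')+\frac1{2\varepsilon}\|\rho-\rho'\|^2\Big].$$
Then $F^1_{\rm GC}\le F^\varepsilon\le F_{\rm L}$ for $0\le\varepsilon\le1$. Completing the square shows that
$$H^v\ge e\quad\Longrightarrow\quad F^1_{\rm GC}(\rho)+\langle v,\rho\rangle\ge e-\tfrac12\|v\|_*^2\quad\text{for all }\rho\in X.\tag{1}$$

We approximate on the sets
$$K(N,\Lambda,R)=\Big\{\rho\ge0:\ \int\rho=N,\ \operatorname{supp}\rho\subset[-R,R]^3,\ \sqrt\rho\le\Lambda,\ \operatorname{Lip}\sqrt\rho\le\Lambda\Big\}.$$
They are convex, compact in $X$, and consist of $N$-representable densities.

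### 2.2. Convex networks and their size

A functional $G$ on $X$ has *semidefinite size at most $s$* if
$$G(\rho)=\inf\big\{\mathsf c(Z,y):\ Z\succeq0,\ \mathcal A(Z,y)=b+\ell(\rho)\big\}.\tag{2}$$
Here $Z$ is a real symmetric $s\times s$ matrix, $y$ is a finite vector of free variables, $\mathsf c$ and $\mathcal A$ are linear, and $\ell:X\to\mathbb R^d$ is bounded and linear. It has *linear size at most $s$* if $Z$ can be restricted to diagonal matrices. Neither $d$ nor the magnitude of the coefficients is restricted.

We denote by $\operatorname{sdp}(F,K,\delta)$ and $\operatorname{lp}(F,K,\delta)$ the least semidefinite and linear sizes of a $G$ with $\sup_K|G-F|\le\delta$. These notions cover the following approximations.

* The network of [5, Theorem 3.3] computes a maximum of affine functionals. Its linear size is at most the width of its first layer.
* In an input-convex network [1], each unit applies a convex nondecreasing activation to an affine functional of $\rho$ plus a nonnegative combination of earlier units. Relaxing each unit's equation to an inequality gives (2). Thus $k$ ReLU or binary maximum units give linear size at most $2k$, at any depth [9, Proposition 3.3].
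* With differentiable activations such as $\max\{0,t\}^2$ or $t+\sqrt{1+t^2}$, the same argument gives semidefinite size $O(k)$.
* A constrained search over reduced density matrices in a finite basis, subject to semidefinite representability conditions and finitely many density constraints, has the form (2).

### 2.3. Factorization ranks

For a nonnegative matrix, $\operatorname{rk}_{\rm psd}$ is the least $s$ such that its entries can be written as $\operatorname{Tr}A_iB_j$ with positive semidefinite $s\times s$ matrices. Requiring diagonal matrices defines $\operatorname{rk}_+$.

**Lemma 2.1** ([22, 7]). *Let $\mathcal P$ be an affine image of a set of pairs $(Z,y)$ defined by affine equations and $Z\succeq0$, with $Z$ of size $s$. If $q_j\in\mathcal P$ and the affine functions $l_i$ are nonnegative on $\mathcal P$, then $\operatorname{rk}_{\rm psd}(l_i(q_j))\le s+1$. If $Z$ is diagonal, the same holds for $\operatorname{rk}_+$.*

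Indeed, Slater's condition holds in the smallest face of the cone containing all feasible $Z$. Duality then writes $l_i$ as $\operatorname{Tr}A_iZ+c_i$, with $A_i\succeq0$ and $c_i\ge0$.

**Theorem 2.2** (Lee, Raghavendra and Steurer [15]). *There is an integer $C_0$ with the following property. For odd $m\ge3$ and $n\ge m^{C_0}$, the matrix*
$$\Big(\sum_{k\in S}z_k\Big)^2-\frac12,\qquad z\in\{\pm1\}^n,\quad S\subset[n],\ |S|=m,\tag{3}$$
*has $\operatorname{rk}_{\rm psd}\ge n^{m/8}$.*

We explain how to read this off from [15]. A pseudo-density of degree $d$ is a function $\mathcal D$ on $\{\pm1\}^m$ with mean one and $\mathbb E\,\mathcal Dp^2\ge0$ whenever $\deg p\le d/2$. By [15, Theorem 3.8], if $0\le f\le1$, $\mathbb E\,\mathcal Df<-t$ with $0<t\le1$, and $n\ge2m$, then
$$\operatorname{rk}_{\rm psd}\big(f(z_S)\big)\ge\Big(\frac{c\,t\,n}{d\,m^2\|\mathcal D\|_\infty\log n}\Big)^{d/4}\Big(\frac t{\|\mathcal D\|_\infty}\Big)^{3/2}(\mathbb Ef)^{1/2}.$$
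By [15, Section 5.1], which builds on [8], there is a $\mathcal D$ of degree $m-1$ with $\|\mathcal D\|_\infty\le m^{3/2}$ and $\mathbb E\,\mathcal D(\sum z_k)^2=0$. Take $f=m^{-2}((\sum z_k)^2-\frac12)$ and $t=1/(4m^2)$. The bound is then at least $cm^{-6}(cn/(m^{13/2}\log n))^{(m-1)/4}$, which exceeds $n^{m/8}$ for large $C_0$.

**Theorem 2.3** (Braun, Fiorini, Pokutta and Steurer [3, Section 3]). *For large $n$, the matrix $(1-a\cdot b)^2+1$, with $a,b\in\{0,1\}^n$, has $\operatorname{rk}_+\ge2^{cn}$.*

This is their bound for the unique disjointness matrix with a constant offset.

## 3. Main results

In this section $F$ is either $F_{\rm L}$ or $F_{\rm GC}$. All proofs are given in Section 4.

### 3.1. The exponential wall

**Theorem 3.1.** *Let $K=K(N,\Lambda,1)$.*

*(i) If $N\ge34$, $\Lambda\ge N^C$, $0\le\varepsilon\le1$ and $0<\delta\le1$, then*
$$\operatorname{sdp}(F^\varepsilon,K,\delta)\ge\Lambda^{cN}.$$

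*(ii) If $2\le N\le\Lambda$ and $\varepsilon,\delta\in[1/\Lambda,1]$, then*
$$\operatorname{sdp}(F_{\rm L}^\varepsilon,K,\delta)\le\Lambda^{CN}.$$

The upper bound is attained by full configuration interaction, that is, by a search over all $N$-electron states in a basis of $\Lambda^C$ orbitals. Eliminating the wavefunction can therefore improve only the constant in the exponent.

*Remark 1.* All our lower bounds use only the inequalities
$$F^1_{\rm GC}-\delta\le G\le F_{\rm L}+\delta\quad\text{on }K.\tag{4}$$
They therefore hold for the regularization in any norm that dominates $a\|\cdot\|$, provided $\varepsilon\le a^2$. This includes the Gâteaux differentiable renormings used in [5].

### 3.2. Convex ReLU networks

For fixed $N$, the size in Theorem 3.1 is polynomial in $\Lambda$. Piecewise linear convex architectures do much worse.

**Theorem 3.2.** *Let $N\ge2$, $\Lambda\ge N^C$ and $K=K(N,\Lambda,1)$. For $0\le\varepsilon\le1$ and $0<\delta\le1$,*
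$$\operatorname{lp}(F^\varepsilon,K,\delta)\ge\exp(\Lambda^c).$$
*For $\varepsilon,\delta\in[1/\Lambda,1]$, also $\operatorname{lp}(F^\varepsilon,K,\delta)\le\exp(\Lambda^C)$.*

The upper bound comes from the supporting hyperplane construction of [5]. No input-convex ReLU network improves on it beyond the power of $\Lambda$. The obstruction here comes from the Pauli principle: a filled lowest orbital allows the next level to be highly degenerate.

### 3.3. Dilute densities

The densities used to prove the preceding lower bounds have large kinetic energy. The next result shows that the obstruction is not confined to such densities.

**Theorem 3.3.** *If $1\le\delta\le N/C$ and $0\le\varepsilon\le1$, then*
$$\operatorname{sdp}\big(F^\varepsilon,K(N,1,N^4),\delta\big)\ge\exp\big((N/\delta)^c\big).$$

Thus a fixed total error requires size $\exp(N^c)$, and a small error $\eta$ per electron requires size $\exp(\eta^{-c})$ for large $N$. The proof uses only sums of wide, disjoint bumps, each holding at most one electron.

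*Remark 2.* These are worst-case bounds over $K$, and we have not optimized the exponents. They do not apply to general networks with weights of both signs, which need not have a small representation (2). Nor do they exclude small convex functionals for narrower families of densities.

## 4. Proofs

### 4.1. Lattice models and their realizations

A *lattice model* consists of $M\ge2$ sites, a symmetric hopping matrix $g$ with $0\le g_{ab}\le1$ and $g_{aa}=0$, and a set $\mathcal C$ of pairs of distinct sites called *conflicts*. On the fermionic Fock space over $\mathbb C^M$, let $n_a$ be the occupation numbers and put
$$\mathcal V=\sum_{\{a,b\}\in\mathcal C}n_an_b,\qquad h(u)=\operatorname{diag}(u)-g.$$
Let $\mathcal H(u)$ be the compression of the second quantization $d\Gamma(h(u))$ to $\ker\mathcal V$.

A *state* is a real unit vector in $\ker\mathcal V$. A *test* is a pair $(u,e)$ with $\|u\|_\infty\le2M$ and $\mathcal H(u)\ge e$. The vacuum shows that $e\le0$.

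Fix $0<\eta<1$, a tolerance $\delta$, and a finite family of states. A *realization of cost $s_0$ in $K$* consists of:

* a set $K_0\subset K$ that is an affine image of a set as in Lemma 2.1, of size $s_0$;
* a density $\rho_\Psi\in K_0$ for each state $\Psi$ in the family;
* numbers $E>0$ and $E_0$, and bounded potentials $v_0,\dots,v_M$.

With $v(u)=v_0+E\sum_au_av_a$, we require for all tests and all states in the family that

**(R1)** $H^{v(u)}\ge E_0+E(e-\eta)$;

**(R2)** $F_{\rm L}(\rho_\Psi)+\langle v_0,\rho_\Psi\rangle\le E_0+E(\langle\mathcal H(0)\rangle_\Psi+\eta)$, and $|\langle v_a,\rho_\Psi\rangle-\langle n_a\rangle_\Psi|\le\eta/(2M^2)$ for $a\in[M]$;

**(R3)** $\frac12\|v(u)\|_*^2\le E\eta$ and $\delta\le E\eta$.

The realization is *polyhedral* if the description of $K_0$ uses diagonal matrices.

**Lemma 4.1.** *Suppose that such a realization exists and that $G$ satisfies (4) and has semidefinite size $s$. For any finite family of tests, the matrix*
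$$\langle\mathcal H(u)\rangle_\Psi-e+7\eta\tag{5}$$
*has $\operatorname{rk}_{\rm psd}\le s+s_0+2M+2$. For linear size and a polyhedral realization, the same holds for $\operatorname{rk}_+$.*

*Proof.* Let $\mathcal P$ consist of all $(p,t)\in\mathbb R^M\times\mathbb R$ for which there are $\rho\in K_0$ and a pair $(Z,y)$ feasible in (2) with
$$|\langle v_a,\rho\rangle-p_a|\le\frac\eta{2M^2}\quad(a\in[M]),\qquad \mathsf c(Z,y)+\langle v_0,\rho\rangle\le E_0+Et.$$
This description has size $s+s_0+2M+1$. By (4), (R2) and (R3), $\mathcal P$ contains the points
$$\big((\langle n_a\rangle_\Psi)_a,\ \langle\mathcal H(0)\rangle_\Psi+3\eta\big).$$
For any $(p,t)\in\mathcal P$, we obtain from (4), (1), (R1) and (R3) that
$$E_0+E(t+u\cdot p)\ge G(\rho)+\langle v(u),\rho\rangle-E\eta\ge E_0+E(e-4\eta).$$
Apply Lemma 2.1 to the functions $t+u\cdot p-e+4\eta$. ∎

The main work is in the next two propositions.

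**Proposition 4.2.** *Let $\delta\le1$ and $\Lambda\ge C(M/\eta)^C$. Every lattice model, with any finite family of $N$-particle states, has a realization of cost $M$ in $K(N,\Lambda,1)$.*

*Suppose in addition that the one-particle density matrices satisfy $(\gamma_\Psi)_{ab}\ge\eta$ whenever $a=b$ or $g_{ab}>0$. Then there is a polyhedral realization of cost $2M^2$.*

**Proposition 4.3.** *Let $\delta\ge1$ and $N/\delta\ge C(M/\eta)^C$. Every lattice model with $g=0$ and $\mathcal C\ne\emptyset$, with its conflict-free occupation vectors as states, has a realization of cost at most $C(M/\eta)^C$ in $K(N,1,N^4)$.*

In their proofs, $A\lesssim B$ means $A\le C(M/\eta)^CB$. Each threshold implicit in "small enough" or "large enough" is polynomial in $M/\eta$ and in the parameters fixed before it.

We will repeatedly use a form of the projection lemma [11]. For a self-adjoint block matrix and $\omega>0$, completing the square gives
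$$B_{11}\ge\beta,\quad B_{22}\ge\beta+\omega,\quad\|B_{12}\|\le\alpha\quad\Longrightarrow\quad B\ge\beta-\alpha^2/\omega.\tag{6}$$

### 4.2. Proof of Proposition 4.2

Each site becomes an extended orbital. Weak links produce the hopping, in the spirit of [4]. Nearby concentrations of charge produce the conflicts, as with the composite basis functions of [20].

We fix parameters $\kappa\ge1$, $r\le1/10$ and $\theta\le r/4$, in this order, below. We put $\tau=\Lambda^{-1/3}$, which by hypothesis is small enough.

**Step 1: Geometry.** Let $I_a=[2a-1,2a]$ and $I=[0,2M+1]$. Call $I\times I_a\times[0,1]$ *row $a$*, and $I_a\times I\times[2,3]$ *column $a$*. The cube $T_{ab}=I_b\times I_a\times[1,2]$ joins row $a$ to column $b$. Let $\Omega_a$ be the union of

* row $a$, column $a$ and $T_{aa}$;
* the parts $\{x_3\le\frac32-r\}$ of the cubes $T_{ab}$ with $b<a$;
* the parts $\{x_3\ge\frac32+r\}$ of the cubes $T_{ba}$ with $b>a$.

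These sets are connected and have equal volumes. Any two face each other across one gap of width $2r$. For $a<b$ with $g_{ab}>0$, define the link
$$L_{ab}=[2b-1,\,2b-1+g_{ab}]\times I_a\times[1,2].$$
It joins $\Omega_a$ to $\Omega_b$ and has length one and cross-section $g_{ab}$. Put $\Omega=\bigcup\Omega_a$ and $L=\bigcup L_{ab}$.

For $a\ne b$, choose a ball $B_{ab}$ in the half cube of $\Omega_a$ that faces $\Omega_b$. If $\{a,b\}\notin\mathcal C$, its radius is $1/10$. If $\{a,b\}\in\mathcal C$, its radius is $r$ and it touches the center of the face at the gap. In the latter case $|x-x'|\le6r$ on $B_{ab}\times B_{ba}$.

Let $w_*$ equal $1$ plus one smooth bump of mass one in each $B_{ab}$, all obtained by rescaling a fixed nonnegative bump. Then $\mu=\int_{\Omega_a}w_*$ is independent of $a$, and $M\le\mu\le7M$. The functions $\varphi_a=\sqrt{w_*/\mu}\,\mathbf 1_{\Omega_a}$ are orthonormal. With $D(f,f')=\iint f(x)f'(x')/|x-x'|$, we have
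$$D(\varphi_a^2,\varphi_b^2)\le C\qquad\text{if }a\neq b,\ \{a,b\}\notin\mathcal C,\tag{7}$$
uniformly in $r$. Indeed, the radius-$r$ bumps of $\Omega_a$ are at distance at least one from those of $\Omega_b$. The rest of $w_*\mathbf 1_{\Omega_a}$ is bounded by $C$ and has Coulomb potential at most $CM$.

**Step 2: The potentials.** Write $Y^\theta$ for the $\theta$-neighborhood of a set $Y$ in the maximum norm. Take smooth cutoffs $0\le\zeta_1,\zeta_2\le1$ that equal one on $\Omega$ and $\Omega\cup L$, respectively, and vanish outside the $\theta$-neighborhoods of these sets. Their first two derivatives can be taken $\lesssim1$. Set
$$w=w_*\,\tau^{2-\zeta_1-\zeta_2},\qquad V=\frac{\Delta\sqrt w}{\sqrt w},\qquad A=\frac\mu\tau(-\Delta+V).$$
Then $w=w_*$ on $\Omega$ and $w\ge\tau$ on $L$. Also $w\le1$ off $\Omega$, $w\le\tau$ off $\Omega^\theta$, and $w=\tau^2$ off $(\Omega\cup L)^\theta$. The potential $V$ is supported in a cube of side $CM$, and $|V|\lesssim\log^2\tau$. Integration by parts gives
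$$\langle\psi,A\psi\rangle=\frac\mu\tau\int w|\nabla f|^2,\qquad\psi=\sqrt w\,f\in H^1(\mathbb R^3).\tag{8}$$

Let $d_a=\sum_bg_{ab}$ and $U_u=\sum_a(u_a-d_a)\mathbf 1_{\Omega_a}$. Define
$$\lambda=\frac\tau{\kappa\mu},\quad E=\frac{\kappa^2\mu}\tau,\quad E_0=0,\quad v_a=\mathbf 1_{\lambda\Omega_a},\quad v_0=\lambda^{-2}V(\cdot/\lambda)-E\sum_ad_av_a.$$
Dilation by $\lambda$ makes $E^{-1}H^{v(u)}$ unitarily equivalent to
$$\mathcal K(u)=d\Gamma(A+U_u)+\kappa^{-1}W.$$
Moreover $\|v(u)\|_{3/2}=\|V+(\tau/\mu)U_u\|_{3/2}\lesssim\log^2\tau$, whereas $E\ge1/\tau$. This proves (R3).

**Step 3: The lower bound.** Let $P_a=|\varphi_a\rangle\langle\varphi_a|$, $P=\sum P_a$ and $Q=\mathbf 1_\Omega-P$. We identify $\operatorname{ran}P$ with $\mathbb C^M$. For $\psi=\sqrt w f$, let $\bar f_a$ be the $w$-weighted mean of $f$ on $\Omega_a$, so that $\langle\varphi_a,\psi\rangle=\sqrt\mu\,\bar f_a$.

Each $\Omega_a$ consists of $O(M)$ boxes with sides between $2/5$ and $2M+1$, glued along unit squares. Since $1\le w_*\lesssim1$, the Poincaré and trace inequalities give
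$$\|Q\psi\|^2+\sum_a\int_{\partial\Omega_a}|f-\bar f_a|^2\lesssim\int_\Omega|\nabla f|^2.$$
Integrating along the vertical lines of a link gives
$$\int_{L_{ab}}|\nabla f|^2\ge(1-\sqrt\tau)\,g_{ab}|\bar f_a-\bar f_b|^2-\frac2{\sqrt\tau}\Big(\int_{\rm bottom}|f-\bar f_a|^2+\int_{\rm top}|f-\bar f_b|^2\Big).$$
Insert both estimates in (8). The term $(\mu/\tau)\int_\Omega|\nabla f|^2$ absorbs the boundary integrals. Since $U_u$ commutes with $P$ and $|U_u|\le3M$, we find
$$A+U_u\ge P\big(h(u)-2M\sqrt\tau\big)P+\tau^{-1/2}Q.\tag{9}$$
We also have
$$W\ge W':=\frac1{6r}\sum_{\{a,b\}\in\mathcal C}d\Gamma(\mathbf 1_{B_{ab}})\,d\Gamma(\mathbf 1_{B_{ba}}).$$
These lower bounds act only on the particles in $\Omega$ and conserve their number $k$. We treat each $k$ separately, using $\|d\Gamma(h(u))\|\le3M^2$.

If $k>M$, then $d\Gamma(Q)\ge1$ by the Pauli principle. The second quantization of the right side of (9) is then nonnegative, and hence at least $e$.

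Let $k\le M$. Since $\|\mathbf 1_{B_{ab}}\varphi_a\|^2\ge1/\mu$, the triangle inequality gives $P_a\le2\mu(\mathbf 1_{B_{ab}}+Q)$. Therefore
$$P_a\otimes P_b\le4\mu^2\big(\mathbf 1_{B_{ab}}\otimes\mathbf 1_{B_{ba}}+2Q\otimes1+1\otimes Q\big).$$
Summing over conflicts and ordered pairs of particles yields
$$\mathcal V\le4\mu^2\big(6rW'+3M^3\,d\Gamma(Q)\big).$$
The resulting error in $d\Gamma(Q)$ is absorbed by the last term of (9). Our lower bound on $\mathcal K(u)$ in this sector becomes
$$d\Gamma(h(u))+J\mathcal V-2M^2\sqrt\tau,\qquad J=\frac1{24\mu^2\kappa r}.$$
By (6), this is at least $e-9M^4/(J-3M^2)-2M^2\sqrt\tau$. Choosing $r$ small enough in terms of $\kappa$ proves (R1).

**Step 4: Trial states.** Let $[t]_0^1$ denote truncation to $[0,1]$, and put
$$\chi_Y=\Big[2-\frac{\operatorname{dist}_\infty(\cdot,Y)}\theta\Big]_0^1,\qquad l(x)=\Big[\frac{x_3-1-2\theta}{1-4\theta}\Big]_0^1.$$
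With maxima running over the existing links, define
$$f_a=\max\Big\{\chi_{\Omega_a},\ \max_{b>a}(1-l)\chi_{L_{ab}},\ \max_{b<a}l\,\chi_{L_{ba}}\Big\},\qquad\psi_a=\sqrt{w/\mu}\,f_a.$$
On $\Omega_b^\theta$, the function $f_a$ equals one if $a=b$ and zero otherwise. On $L_{ab}^\theta$ we have $f_a=1-l$ and $f_b=l$, and the other functions vanish. Also $\psi_a\psi_b=0$ unless $a=b$ or $g_{ab}>0$.

Assume $\tau\le\theta^3$. In (8), the neighborhood of a link contributes the conductance $g_{ab}+O(\theta)$. The region where $w=\tau^2$ contributes $O(M^3\tau/\theta^2)$. Hence
$$\|\psi_a-\varphi_a\|_2^2\le CM^C\theta,\qquad\langle\psi_a,A\psi_b\rangle=(\operatorname{diag}(d)-g)_{ab}+O(M^C\theta).$$
Let $\mathsf S$ be the Gram matrix of the $\psi_a$, and let $\tilde\psi=\mathsf S^{-1/2}\psi$ be the orthonormalized family. Map a lattice state $\Psi$ to the $N$-electron wavefunction $\tilde\Psi$ by replacing site $a$ with $\tilde\psi_a$. Then
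$$\langle d\Gamma(A+U_0)\rangle_{\tilde\Psi}=\langle\mathcal H(0)\rangle_\Psi+O(M^C\sqrt\theta),\qquad\int_{\Omega_a}\rho_{\tilde\Psi}=\langle n_a\rangle_\Psi+O(M^C\sqrt\theta).$$

We have $\|\tilde\psi_a\|_\infty\le CM^Cr^{-3/2}$ and $\|\tilde\psi_a-\varphi_a\|_2\le CM^C\sqrt\theta$. Thus (7) remains true for the $\tilde\psi_a$ when $\theta$ is small enough. The two-particle density matrix of $\tilde\Psi$ has trace at most $M^2$. It is supported on the span of the $\tilde\psi_a\wedge\tilde\psi_b$ with $\{a,b\}\notin\mathcal C$. Consequently $\langle W\rangle_{\tilde\Psi}\le CM^4$, uniformly in $r$.

We may therefore fix $\kappa=CM^4/\eta$ at the outset. For small enough $\theta$, the density $\rho_\Psi$ of the dilated wavefunction satisfies (R2).

**Step 5: The set $K_0$.** For a symmetric matrix $\gamma$, put
$$\rho^\gamma(x)=\lambda^{-3}\sum_{a,b}\gamma_{ab}(\psi_a\psi_b)(x/\lambda).$$
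Let $K_0=\{\rho^\gamma:\gamma\succeq0,\ \int\rho^\gamma=N\}$. It contains $\rho_\Psi$, for which $\gamma=\mathsf S^{-1/2}\gamma_\Psi\mathsf S^{-1/2}$.

On $K_0$ we have $\operatorname{Tr}\gamma\le2M$ and $\sqrt{\rho^\gamma}=\lambda^{-3/2}|\gamma^{1/2}\psi(\cdot/\lambda)|$. This function is supported in $[-1,1]^3$, and its Lipschitz constant is $\lesssim\tau^{-5/2}|\log\tau|$. For small $\tau$, both the function and its Lipschitz constant are at most $\tau^{-3}=\Lambda$. Thus $K_0\subset K(N,\Lambda,1)$.

For the polyhedral version, replace $\gamma\succeq0$ by the conditions $\eta/2\le\gamma_{ab}\le2$ whenever $a=b$ or $g_{ab}>0$. The other entries do not affect $\rho^\gamma$. This set contains the $\rho_\Psi$ when $\theta$ is small enough. Since $\psi_a\ge0$, the function $q=\sum\gamma_{ab}\psi_a\psi_b$ satisfies $q\ge\frac\eta2|\psi|^2$ and $|\nabla q|\le4M|\psi||\nabla\psi|$. The same Lipschitz bound follows. ∎

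### 4.3. Proof of Proposition 4.3

Here information is carried by chains of localized electrons, an idea related to quantum-dot cellular automata [16]. We need a finite version of the familiar alternating ground state at half filling [10].

**Lemma 4.4.** *Let $J(1),J(2),\dots$ be convex and decrease to zero. Among sign sequences of a given finite length, $\sum_{i<j}J(j-i)\sigma_i\sigma_j$ is minimized by the two alternating ones. Every other sequence has energy larger by at least $2(J(1)-2J(2)+J(3))$.*

*Proof.* Write $J(k)=\sum_{p\ge2}c_p(p-k)_+$, where $c_p=J(p-1)-2J(p)+J(p+1)\ge0$. Extend $\sigma$ by zero. Up to a constant, the energy for the kernel $(p-k)_+$ is $\frac12\sum_I(\sum_{i\in I}\sigma_i)^2$, where $I$ runs over the intervals of $p$ consecutive integers. An alternating sequence gives each square the least value allowed by parity. Two equal neighbors cost an additional $2c_2$. ∎

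**Step 1: A classical lattice gas.** We fix parameters $\kappa$, $d$, $L$ and $\vartheta$ in this order. Assign distinct even *levels* in $[2|\mathcal C|]$ to the conflicts. For $a\in[M]$ and $k\in[2|\mathcal C|]$, draw a segment from the inner end $(a,0,kd)$ to the outer end $(a,k,kd)$. There is one exception: at the level $k$ of a conflict $\{a,b\}$ with $a<b$, move these two outer ends to $(0,-k,kd)$ and $(d,-k,kd)$, respectively.

Distinct segments are at distance at least $d/(2M)$. Two ends are at distance at least one, unless they are inner ends with the same $a$ or the two outer ends of a conflict.

Put $2L$ equally spaced points on each segment, including its ends, and call all these points $x_i$. For signs $\sigma_i$, let
$$\mathcal E(\sigma)=\sum_{i<j}\frac{\sigma_i\sigma_j}{|x_i-x_j|}+\frac1{4d}\sum_{i\ \text{outer end of a conflict}}\sigma_i.$$
Call $\sigma$ *regular* if it alternates along every segment.

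*Irregular configurations.* With $t=L^{-1/4}$, split
$$\frac1{|x|}=\frac{\operatorname{erfc}(|x|/t)}{|x|}+\frac{\operatorname{erf}(|x|/t)}{|x|}.$$
The second kernel is positive definite, so its energy is nonnegative after adding the constant diagonal terms. Its second derivatives are $O(t^{-3})$. Grouping neighbors into dipoles shows that this energy is at most $CM^CL^{3/4}$ on regular configurations.

For large $L$, the first kernel contributes at most one in absolute value between distinct segments. It is convex and decreasing in $|x|$, so Lemma 4.4 applies within each segment. The spacing is at most $CM^2/L\ll t$, so a nonalternating segment costs at least $cL/M^2$. An irregular configuration therefore lies above every regular one by at least
$$cL/M^2-CM^C(L^{3/4}+1/d).$$
This exceeds $1/d$ when $L$ is large enough.

*Regular configurations.* Let $y_{a,k}$ be the sign at the outer end of segment $(a,k)$. For a smooth function $f$ on that segment, a Riemann sum gives
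$$\sum_i\sigma_if(x_i)=\tfrac12y_{a,k}\big(f(\text{outer end})-f(\text{inner end})\big)+O(M^C\|f\|_{C^2}/L).$$
Apply this in both variables of the Coulomb kernel between distinct segments. The self-energy of a segment does not depend on $y_{a,k}$. For $L$ large enough in terms of $d$, we obtain
$$\mathcal E=\text{const}+\frac1{4d}\Big[\sum_a\sum_{k<k'}\frac{y_{a,k}y_{a,k'}}{k'-k}+\sum_{\{a,b\}\in\mathcal C}(1+y_{a,k})(1+y_{b,k})\Big]+O(M^C).$$
In the second sum, $k$ is the level of the conflict. The error is uniform in $d$.

By Lemma 4.4, the bracket is minimal exactly when $y_{a,k}=(-1)^k(2n_a-1)$ for a conflict-free occupation vector $(n_a)$. Call these configurations *valid*. For other regular configurations the bracket is larger by at least $2/3$.

Now pass to occupations $\nu_i=(1+\sigma_i)/2$. Up to a constant, $\mathcal E/4$ equals
$$\mathcal U(\nu)=\sum_{i<j}\frac{\nu_i\nu_j}{|x_i-x_j|}+\sum_i\beta_i\nu_i,\qquad|\beta_i|\lesssim1.$$
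For small $d$, we have found a number $\mathcal U_0$ such that $|\mathcal U-\mathcal U_0|\le CM^C$ on valid configurations and $\mathcal U-\mathcal U_0\ge1/(32d)$ on all others.

Choose $\kappa$ so that the first bound is at most $\kappa\eta/4$. Then choose $d$ so that the second is at least $2M^2\kappa$. Let $i(a)$ be the outer end of segment $(a,2)$. On valid configurations $\nu_{i(a)}=n_a$. Hence, for every test and every $\nu$,
$$\mathcal U(\nu)+\kappa\sum_au_a\nu_{i(a)}\ge\mathcal U_0+\kappa(e-\eta/4).\tag{10}$$
Each valid configuration occupies exactly half of the points. Denote this number by $N_0$; it satisfies $N_0\lesssim1$.

**Step 2: The quantum system.** Let $B_i$ be the ball of radius $\vartheta^3$ about $\vartheta^4x_i$. Take $q=\lfloor N/N_0\rfloor$ translated copies of this arrangement, and a ball of radius $N$ for each of the $N-qN_0$ remaining electrons. Place the copies and the extra balls at mutual distances at least $4N^2$. By the hypothesis on $N$, they fit in $[-N^4,N^4]^3$. Set
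$$v_0=\vartheta^{-4}\sum_{\rm copies}\sum_i\beta_i\mathbf 1_{B_i},\quad v_a=\frac1q\sum_{\rm copies}\mathbf 1_{B_{i(a)}},\quad E=\frac{q\kappa}{\vartheta^4},\quad E_0=\frac{q\,\mathcal U_0}{\vartheta^4}.$$
We have $\|v(u)\|_\infty\lesssim\vartheta^{-4}$ and $E\ge N\kappa/(2N_0\vartheta^4)$. Thus (R3) holds for large $\vartheta$, by the hypothesis on $N/\delta$.

For (R1), discard the kinetic energy and the repulsion between copies, and consider any configuration of particles. Deleting particles outside the $B_i$ lowers the energy. So does deleting a particle from a multiply occupied ball, because $1/(2\vartheta^3)>\|v(u)\|_\infty$. For the remaining particles, moving each to the center of its ball changes the energy by $\lesssim\vartheta^{-5}$ per copy. Hence (10) implies (R1) for large $\vartheta$.

Finally, place a rescaled copy of one fixed nonnegative, smooth, $L^2$-normalized bump in each ball. Let $K_0$ consist of the densities with occupation $p_i\in[0,1]$ in every copy of $B_i$, where $\sum p_i=N_0$, and occupation one in each extra ball. Then $K_0\subset K(N,1,N^4)$, and its cost is $4N_0$.

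A valid configuration defines a Slater determinant of disjoint bumps with density in $K_0$. Its kinetic energy is $\lesssim\vartheta^{-6}$ per copy. The copies therefore contribute at most $E_0+E\eta/2$ to the expectation of $H^{v_0}$. The extra electrons and the repulsion between copies contribute at most $1/2\le E\eta/2$. Since $\mathcal H(0)=0$ and $\langle v_a,\rho\rangle=n_a$, this proves (R2). ∎

### 4.4. Proofs of the lower bounds

*Proof of Theorem 3.1(i).* We store the set $S$ of (3) in $m$ electrons. One further electron, in a superposition over all $m^2$ pairs of stored elements, measures the square in (3).

Let $m\in\{N-1,N-2\}$ be odd. The *memory sites* are $(i,k)\in[m]\times[n]$. The *pointer sites* are a center $o$ and leaves $(i,j,k,l)\in[m]^2\times[n]^2$. If $N=m+2$, add a site with no hopping and no conflicts. Thus $M\le2m^2n^2$. The conflicts are:

* any two memory sites with the same $i$;
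* any two pointer sites;
* the leaf $(i,j,k,l)$ with each $(i,k')$ for $k'\ne k$, and with each $(j,l')$ for $l'\ne l$.

Put $g=1$ between $o$ and each leaf, and $g=0$ otherwise. Let $\alpha=1/(8m^2)$. For $z\in\{\pm1\}^n$, let $u_z$ equal $-M+\alpha z_kz_l$ on the leaf $(i,j,k,l)$ and $-M$ on all other sites. We claim that
$$\mathcal H(u_z)\ge e:=-NM-m+3\alpha^2.\tag{11}$$

The conflicts allow at most $N$ electrons. With fewer, the energy is at least $-(N-1)M-mn-\alpha\ge e$. With $N$ electrons, the occupied memory sites are $(i,k_i)$ for $i\in[m]$, and they are conserved. The pointer electron moves on a star with the $m^2$ leaves $(i,j,k_i,k_j)$.

The hopping on this star has eigenvalues $-m$, $0$ and $m$. Its ground state has amplitude $1/\sqrt2$ at $o$ and $1/(\sqrt2m)$ at each leaf. In that state, the perturbation $\alpha z_kz_l$ has expectation
$$\frac\alpha{2m^2}\Big(\sum_iz_{k_i}\Big)^2=4\alpha^2\Big(\sum_iz_{k_i}\Big)^2\ge4\alpha^2,$$
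because $m$ is odd. Now (6), with $\omega=1$, gives (11).

For $S=\{k_1<\dots<k_m\}$, let $\Psi_S$ be the $N$-electron state with this memory and with the pointer in the unperturbed ground state. For $\eta=\alpha^2/7$, the matrix (5) is
$$4\alpha^2\Big[\Big(\sum_{k\in S}z_k\Big)^2-\frac12\Big].$$

Take $n=\lfloor\Lambda^c\rfloor$ with small $c$, and $\Lambda\ge N^C$ with large $C$. Then $n\ge m^{C_0}$ and $M/\eta\le n^3$, so Proposition 4.2 applies. Lemma 4.1 and Theorem 2.2 give $s+3M+2\ge n^{m/8}$. Since $m\ge33$ and $3M+2\le n^3$, it follows that $s\ge n^{N/10}$. ∎

*Proof of the lower bound in Theorem 3.2.* We use no conflicts. Let $\Sigma=\{0,\dots,n\}^2\times\{\pm1\}^2$ and $m=|\Sigma|$. For $y,z\in\mathbb R^{n+1}$, define vectors in $\mathbb R^\Sigma$ by
$$(Tz)_{ij\sigma\sigma'}=\sigma z_i+\sigma'z_j,\qquad p^y_{ij\sigma\sigma'}=\tfrac18\sigma\sigma'y_iy_j.$$
Both are orthogonal to the constant vector $\mathbf 1$, and
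$$\langle Tz,\operatorname{diag}(p^y)Tz\rangle=(y\cdot z)^2.\tag{12}$$

Let $\Pi$ be the orthogonal projection onto the complement of $\operatorname{ran}T\oplus\mathbb R\mathbf 1$, and put $h_0=\frac12(\Pi-\mathbf 1\mathbf 1^{\mathsf T})$. Its off-diagonal entries lie in $[-1,0]$, so they define an admissible $-g$. Its eigenvalues are $-m/2$ on $\mathbf 1$, zero on $\operatorname{ran}T$, and $1/2$ on $\operatorname{ran}\Pi$. Add an isolated site $*$ of energy zero and $N-2$ isolated sites of energy $-1$. Set
$$t^2=\frac1{8m},\qquad\alpha=\frac{t^2}{8m},\qquad\eta=\frac{\alpha t^2}{14}.$$

For $a\in\{0,1\}^n$, let $y=(1,-a)$ and choose $u$ so that $h(u)=h_0+\alpha\operatorname{diag}(p^y)$ on $\Sigma$. By (6), the lowest eigenvalue of this matrix is at least $-m/2-\alpha^2$. By (12) and (6), its compression to $\mathbf 1^\perp$ is at least $-4\alpha^2$. By interlacing, so are all its other eigenvalues. Summing the negative eigenvalues shows that $(u,e)$ is a test for
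$$e=-m/2-(N-2)-4m\alpha^2.$$

For $b\in\{0,1\}^n$, let $z=(1,b)$. Let $\Psi_b$ be the Slater determinant of the $N-2$ sites of energy $-1$ and the two orbitals
$$\mathbf 1/\sqrt m,\qquad t\,Tz+\sqrt{1-t^2|Tz|^2}\;\mathbf 1_{\{*\}}.$$
Since $\|Tz\|_\infty\le2$, the entries of $\gamma_{\Psi_b}$ on $\Sigma\times\Sigma$ are at least $1/(2m)$. Its remaining diagonal entries are at least $1/2$. The additional hypothesis of Proposition 4.2 therefore holds.

By (12), the matrix (5) equals $\alpha t^2[(1-a\cdot b)^2+1]$. Take $n=\lfloor\Lambda^c\rfloor\ge N$, with $c$ small enough for Proposition 4.2. Lemma 4.1 and Theorem 2.3 give $s\ge2^{c'n}-Cn^4$ for an absolute $c'>0$. This is the claim after adjusting the constants. ∎

*Proof of Theorem 3.3.* Use the memory sites and leaves from the proof of Theorem 3.1(i), without the center and with $g=0$. Keep the conflicts that involve memory sites. Two leaves now conflict only if they have the same pair $(i,j)$. Let $u_z$ equal $-M+z_kz_l$ on the leaves and $-M$ on the memory sites.

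A conflict-free configuration has at most $m+m^2$ particles. If it has that many, it consists of sites $(i,k_i)$ and $(i,j,k_i,k_j)$, and its energy is
$$-(m+m^2)M+\Big(\sum_iz_{k_i}\Big)^2.$$
With fewer particles, the energy is at least $-(m+m^2)M+M-m^2$. Hence $(u_z,e)$ is a test for $e=-(m+m^2)M+1$. For $\eta=1/14$, the matrix (5) contains (3).

Take $n=m^{C_0}$, where $m$ is the largest odd integer below $(N/\delta)^c$. For small $c$, Proposition 4.3 applies. Lemma 4.1 and Theorem 2.2 give $s\ge m^{C_0m/8}-m^C$, which proves the theorem. ∎

### 4.5. Proofs of the upper bounds

Let $2\le N\le\Lambda$, $\varepsilon,\delta\in[1/\Lambda,1]$ and $K=K(N,\Lambda,1)$. A Slater determinant of $N$ disjoint bumps in the unit cube shows that
$$0\le F^\varepsilon\le\Lambda^C\quad\text{on the $1$-neighborhood of $K$ in $X$}.\tag{13}$$

*Proof of the upper bound in Theorem 3.2.* By (13) and convexity, the subgradients of $F^\varepsilon$ on $K$ have norm at most $\Lambda^C$. The elements of $K$ are $2\Lambda^2$-Lipschitz. Rounding their values on a grid gives, for any fixed $C'$, a $\Lambda^{-C'}$-net of $K$ with at most $\exp(\Lambda^C)$ points. For large $C'$, the maximum of the supporting affine functionals at these points is within $\delta$ of $F^\varepsilon$ on $K$. ∎

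*Proof of Theorem 3.1(ii).* We have $F_{\rm L}^\varepsilon(\rho)=\inf_\Gamma\Phi(\rho,\Gamma)$, where
$$\Phi(\rho,\Gamma)=\operatorname{Tr}H_N^0\Gamma+\frac1{2\varepsilon}\|\rho-\rho_\Gamma\|^2.$$
Fix $\rho\in K$ and a state $\Gamma$ within $\delta/4$ of the infimum. By (13), both terms are at most $\Lambda^C$. We move $\Gamma$ into a finite-dimensional space that does not depend on $\rho$.

*Localization.* Take a smooth partition $\xi^2+\xi'^2=1$ with gradients $O(1/R)$, where $\xi=1$ for $|x|\le R$ and $\xi=0$ for $|x|\ge2R$. Geometric localization [17] gives a state with at most $N$ particles whose reduced density matrices are those of $\Gamma$, multiplied by $\xi$ in every variable.

Fix $N$ normalized bumps of radius $R$, at distance at least $R$ from each other and from $\operatorname{supp}\xi$. Complete the $k$-particle component of the localized state with the first $N-k$ of them. By the IMS formula, the energy increases by at most $CN^2/R$. The density in $\{|x|\le R\}$ and the mass outside this ball are unchanged, and hence so is $\|\rho-\rho_\Gamma\|_1$. The $L^3$ distance increases by at most $CN/R^2$.

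*Smoothing.* Average the new state uniformly over translations of length at most $h$. The energy is unchanged, and now $\rho_\Gamma\le CNh^{-3}$. Convolution is a contraction on $X$, so $\|\rho-\rho_\Gamma\|$ increases by at most $C\Lambda^2h$.

*Truncation.* The state now lives in a fixed cube of side $R'\le CNR$. Let $T$ multiply the Dirichlet sine mode $k\in\mathbb N^3$ of this cube by $\prod_i(1-k_i/p)_+$. Then $0\le T\le1$, the rank of $T$ is at most $p^3$, and
$$\|(1-T)\psi\|_2\le CR'p^{-1}\|\nabla\psi\|_2.$$
Put $\Gamma'=T^{\otimes N}\Gamma T^{\otimes N}$. Its kinetic energy is at most that of $\Gamma$, and
$$\omega:=\|(1-T^{\otimes N})\Gamma^{1/2}\|_{\rm HS}\le\Lambda^CR'/p.$$
Thus $\Gamma$ and $\Gamma'$ differ by at most $2\omega$ in trace norm. Hardy's inequality gives $\|W\Psi\|\le CN^2\|\nabla\Psi\|$, so their Coulomb energies differ by at most $\Lambda^C\omega$.

After odd reflection, $T$ is convolution with the Fejér kernel, which is a probability density. Since $\gamma_{\Gamma'}\le T\gamma_\Gamma T$, Jensen's inequality gives $\|\rho_{\Gamma'}\|_\infty\le\|\rho_\Gamma\|_\infty$. The two densities therefore differ by at most $2N\omega$ in $L^1$ and, by interpolation, by at most $CNh^{-2}\omega^{1/3}$ in $L^3$. Normalizing $\Gamma'$ multiplies it by $1+O(\omega)$.

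Choose $R$, $1/h$ and $p$ successively as large powers of $\Lambda$. Then, for every $\rho\in K$, the minimum of $\Phi$ over states on $\bigwedge^N\operatorname{ran}T$ is within $\delta/2$ of $F_{\rm L}^\varepsilon(\rho)$. Real states suffice.

*Discretization of the norm.* For all such states, $\rho-\rho_\Gamma$ is $\Lambda^C$-Lipschitz and supported in the fixed cube. Replacing it by its averages on a grid of $\Lambda^C$ cells changes $\Phi$ by at most $\delta/2$. The epigraphs of the $\ell^1$ and $\ell^3$ norms on $\mathbb R^d$ have semidefinite representations of size $O(d)$ [2, Lectures 3 and 4]. The resulting functional has the form (2), with size at most
$$\binom{p^3}{N}+\Lambda^C\le\Lambda^{CN}.\qquad∎$$
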